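# No Dichotomy for the Consistency of Cell-Independent Relations with Boolean Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cell-independent relation, the cells of designated attributes hold independent probability distributions. Gilad, Imber and Kimelfeld asked for which fixed constraints one can efficiently decide whether a consistent sample exists, find a most probable one, and compute the probability of consistency. They classified several families of functional dependencies (FDs) over infinite domains. We show that no such classification is possible for general FDs once three attributes may be declared Boolean. If P ≠ NP, there is such an FD set, with one uncertain attribute, for which none of the three problems is solvable in polynomial time and none is NP-hard. Under the same assumption, tractability is undecidable. Both results also hold for conditional FDs when all domains are infinite. The construction further shows that, unless FP = #P, the Dalvi–Suciu dichotomy for unions of conjunctive queries does not extend to schemas with primary keys on deterministic relations.

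## 1 Introduction

A system that cleans or completes a table often produces several candidates for a cell, each with a confidence score [20]. Gilad, Imber and Kimelfeld [11] model this output as a *cell-independent relation* (CIR). Its schema separates certain attributes from uncertain ones, and each uncertain cell is an independent random value. For a fixed set of constraints they study three problems: *possible consistency*, the *most probable database* (MPD), and the *probability of consistency*.

They determine the complexity of these problems for a single FD, for matching constraints, and for sets of unary FDs. In each case a simple test separates polynomial time from NP-hardness or #P-hardness. They leave general FD sets open, and name conditional FDs and denial constraints as further targets.

Their attributes all range over an infinite domain, whereas real schemas also have Boolean columns. This makes no difference to the implication of FDs, since two tuples suffice for a counterexample. It does affect the complexity of consistency.

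**Example 1.** A table stores noisy sightings of passengers on a night train. It has certain attributes cabin and berth, an uncertain attribute ?passenger, and the FDs

$$\text{cabin berth}\to\text{?passenger},\qquad \text{cabin ?passenger}\to\text{berth}.$$

This is a matching constraint, so the probability of consistency is #P-hard [11]. Now declare berth to be Boolean, upper or lower. The cabins are independent and each involves at most two unknown passengers, so the problem is solvable in polynomial time. ◆

One might expect Boolean attributes merely to move the border between the easy and hard cases. We show that they create cases that are neither.

**Results.** We consider FD sets over schemas with one uncertain attribute and three Boolean certain attributes. Up to polynomial-time equivalence, these express the problem of assigning values to the subnetworks of *any* polynomial-time decidable class of degree-three networks of equalities and disequalities (Theorem 4). This has the following consequences (Theorem 10).

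- If P ≠ NP, then for some FD set none of the three problems is solvable in polynomial time, and none is NP-hard.
- If FP ≠ #P, then for some FD set the probability of consistency is neither in FP nor #P-hard.
- Under the respective assumption, the tractable FD sets are not recursively enumerable. Hence no effective system of simplification rules captures them.

The same holds for conditional FDs in the original model of [11], where all domains are infinite (Theorem 12). It therefore holds for denial constraints on two tuples. Finally, if FP ≠ #P, the probabilistic evaluation of a union of conjunctive queries can have intermediate complexity, and its tractability is undecidable, when deterministic relations have primary keys (Theorem 13).

Our constraint sets encode Turing machines and have many attributes. We do not settle the case of plain FDs in which every domain is infinite.

Intermediate problems are usually obtained by padding a hard problem, and two properties of FDs stand in the way. First, an FD cannot require a tuple to exist, so the input may omit the padding. We therefore make each uncertain value travel along a path of tuples that is itself a computation. If part of the computation is missing, the value does not arrive. Second, an FD cannot name a constant or distinguish the two tuples that it compares, so it cannot directly give the computation a direction. We obtain a direction from a pigeonhole argument on the eight combinations of the Boolean attributes.

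**Related work.** Under tuple deletions, arbitrary FD sets have dichotomies for optimal repairs and the MPD [17], and for counting repairs [18]. Optimal update repairs were recently classified for unary FDs [15]. Arenas, Barceló and Monet [1] classify counting problems for self-join-free conjunctive queries over cells with finitely many candidates.

Dalvi and Suciu [5] proved a decidable dichotomy for unions of conjunctive queries on tuple-independent databases, which Kenig and Suciu [14] strengthened. For self-join-free conjunctive queries, the dichotomy extends to deterministic relations and FDs; see Gatterbauer and Suciu [10]. Theorem 13 shows that these two lines of work have no common generalization unless FP = #P.

Our diagonalization is that of Ladner [16] and Schöning [21]. It has been used to rule out dichotomies for logical fragments [8], constraint satisfaction problems [2], and structurally restricted problems [4]. We also use the classical simulation of a tape by two stacks [12]. The undecidability of implication for FDs and inclusion dependencies [3] relies on dependencies that force tuples to exist. Our contribution is a simulation by FDs alone that controls every input, including incomplete ones.

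**Organization.** Sections 2 and 3 give definitions. Section 4 proves the representation theorem, and Section 5 derives its consequences. Section 6 treats conditional FDs and tuple-independent databases. Section 7 concludes.

## 2 Preliminaries

**Relations and dependencies.** A relation is a finite collection of tuples, possibly with duplicates. A schema may declare an attribute *Boolean*, which restricts its values to $\{0,1\}$. All other attributes range over a countably infinite domain. A relation satisfies $X\to Y$ if tuples that agree on $X$ agree on $Y$.

We use two forms of *conditional FDs* (CFDs) [7]. Let $C$ be a conjunction of conditions of the form attribute = constant. Then $[C]\,X\to Y$ requires $X\to Y$ of the tuples that satisfy $C$. The rule $[C]\Rightarrow B=b$ requires each such tuple to have the value $b$ in $B$.

**Cell-independent relations.** Uncertain attributes carry a question mark. In a CIR, each of their cells holds a finite distribution, listed explicitly with rational probabilities. A *sample* draws a value for each such cell independently. We consider only samples of positive probability.

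**Complexity.** The schema and constraints are fixed. Unless stated otherwise, reductions are polynomial-time Turing reductions. We use the facts that 3-colourability is NP-complete [9], and that counting 3-colourings [6] and counting the independent sets of a bipartite graph [19] are #P-complete.

## 3 Consistency Problems

**Definition 2** ([11]). Fix a schema and a set of constraints. The input to each problem is a CIR.

1. *Possible consistency:* decide whether some sample satisfies the constraints.
2. *MPD:* find a consistent sample of maximum probability, or report that there is none.
3. *Probability of consistency:* compute the total probability of the consistent samples.

The first problem reduces to each of the others.

A *network* is a finite bipartite graph whose two classes of vertices are called *sources* and *sinks*. Every edge has a *type*, $=$ or $\neq$, and a *port* in $\{1,2,3\}$. Edges at a common vertex have different ports.

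The three problems have analogues for a class $\mathcal G$ of networks. The input is a network $G\in\mathcal G$, a subset $E$ of its edges, and a distribution for each vertex. A sample is consistent if the ends of each edge of $E$ have equal or different values, as its type demands.

For upper bounds we use a more general problem, $\mathrm{Weighted}(\mathcal G)$. Its input is a network $G\in\mathcal G$, a finite set $\Omega$, and nonnegative rational weight functions, on $\Omega$ for each vertex and on $\Omega^2$ for each edge. The weight of an assignment of values to vertices is the product of all these functions. The output is the total weight of all assignments, together with the lexicographically first assignment of maximum weight. Invalid inputs produce an error symbol. If $\mathcal G$ is finite, exhaustive search solves this problem in polynomial time.

**Example 3.** The network $N_n$ has sources $x_{ij}$ and sinks $y_{ij}$ for $1\le i,j\le n$. Its edges are:

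- $x_{ij}y_{ij}$, with type $=$ and port 1;
- $x_{i,j+1}y_{ij}$ for $j<n$, with type $=$ and port 2;
- $x_{ij}y_{ji}$ for $i<j$, with type $\ne$ and port 3.

The equality edges form $n$ paths, one for each $i$. To *encode* a graph on $\{1,\dots,n\}$, let $E$ contain all equality edges and the edge $x_{ij}y_{ji}$ for each graph edge $\{i,j\}$ with $i<j$. With uniform distributions on $\{1,2,3\}$, the consistent samples correspond to the 3-colourings of the graph. ◆

## 4 Functional Dependencies with Boolean Attributes

This section proves the following.

**Theorem 4.** *Let $\mathcal G$ be a class of networks decided by a polynomial-time Turing machine. From this machine one can compute an FD set $F$, over a schema with one uncertain attribute and three Boolean certain attributes, such that each of the three problems for $F$ is polynomial-time equivalent to the same problem for $\mathcal G$.*

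The uncertain attribute is $?V$, and the Boolean attributes are $S$, $T$ and $T'$.

### 4.1 Boards

Fix a finite set of *labels*, in which some pairs of distinct labels are declared *exclusive*. A *board* is a simple bipartite graph, possibly infinite, with sides 0 and 1 and one label on each edge. The edges at a vertex must have distinct labels, no two of them exclusive.

To describe a board we use $S$, an attribute $I$, an attribute $L_g$ for each label $g$, and an attribute $X_{gh}$ for each exclusive pair. The *board FDs* are:

$$
\begin{aligned}
&I\to S\,L_g,\qquad L_g\,S\to I &&\text{for every } g,\\
&L_g\,L_h\to S &&\text{for } g\ne h,\\
&L_g\to X_{gh},\qquad L_h\to X_{gh},\qquad X_{gh}\,S\to I &&\text{for exclusive } g,h.
\end{aligned}
$$

**Lemma 5.**

1. *Let a relation with Boolean $S$ satisfy the board FDs. Take its $I$-values as vertices, and join two distinct vertices by a $g$-edge when they have the same $L_g$-value. The result is a board, with sides given by $S$.*
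2. *Given a board, one can assign a tuple to each vertex so that the board FDs hold, $I$ names the vertex, $S$ gives its side, and distinct vertices agree on $L_g$ exactly when a $g$-edge joins them.*

*Proof.* (1) Each vertex has a well-defined side and $L_g$-value. By $L_gS\to I$, distinct vertices with the same $L_g$-value have different sides. As $S$ is Boolean, the $g$-edges form a matching between the sides. The FD $L_gL_h\to S$ rules out parallel edges. Suppose a vertex has a $g$-neighbour $y$ and an $h$-neighbour $z$, where $g$ and $h$ are exclusive. Then $y$ and $z$ agree on $X_{gh}$ and $S$. So $y=z$, and the two edges are parallel, a contradiction.

(2) At a vertex $x$, let $L_g$ name the incident $g$-edge, and let $X_{gh}$ name the incident edge labelled $g$ or $h$. If there is no such edge, use the name of $x$. Each of these values is shared by at most the two ends of one edge, and the FDs follow. ∎

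### 4.2 Stacks

Fix a finite stack alphabet. A *stack board* has a label $\iota$ and labels $u_a,v_a$ for each symbol $a$. The exclusive pairs are $\{u_a,u_b\}$ for $a\ne b$. Each stack operation is coded by two labels:

$$\text{push } a:\ v_a\,u_a,\qquad \text{pop } a:\ u_a\,v_a,\qquad \text{idle}:\ \iota\,\iota.$$

On an ordinary stack, whose top we write on the right, pop $a$ is executable only when the top symbol is $a$.

The intended example is the *free* stack board. Side 0 consists of all words $w$, and side 1 of all pairs $(w,a)$ and $(w,\iota)$. A $v_a$-edge joins $w$ to $(w,a)$, a $u_a$-edge joins $(w,a)$ to $wa$, and an $\iota$-edge joins $w$ to $(w,\iota)$. An input may contain quite different stack boards, but we show that a walk in any of them behaves like a stack.

Write $z=x\cdot a$ if a walk labelled $v_au_a$ leads from $x$ to $z$. There is at most one such $z$. Moreover,

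$$x\cdot a=x'\cdot a'\quad\text{implies}\quad a=a'\text{ and }x=x'.\tag{1}$$

Indeed, the common vertex has a $u_a$-edge and a $u_{a'}$-edge, so $a=a'$, and the walk back is unique. We extend the notation to words in the obvious way.

**Lemma 6.** *Let a walk in a stack board spell the codes of operations $o_1,\dots,o_m$, and let $x_i$ be its vertex after $2i$ edges. There are a vertex $\rho$ and words $s_0,\dots,s_m$ such that $x_i=\rho\cdot s_i$ and, on an ordinary stack, $o_i$ transforms $s_{i-1}$ into $s_i$.*

*Proof.* We use induction on $m$, starting with $\rho=x_0$ and the empty word. Push and idle are immediate. If $o_m$ is pop $a$, then $x_{m-1}=x_m\cdot a$. When $s_{m-1}=sb$, property (1) gives $b=a$ and $x_m=\rho\cdot s$. When $s_{m-1}$ is empty, we have $\rho=x_m\cdot a$. In that case replace $\rho$ by $x_m$, put $a$ in front of $s_0,\dots,s_{m-1}$, and let $s_m$ be empty. ∎

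### 4.3 The Control Graph

A *stack machine* is a nondeterministic finite automaton whose transitions perform one operation on each of its stacks. Some transitions are *marked*. A run is *complete* if it leads from the initial state to the final state. Let $\langle G,v\rangle$ be a binary encoding of a network $G$ with a distinguished vertex $v$.

For each port $p$ we first define a *core* machine on stacks 1 and 2.

- It pushes a marker $\bot$ on stack 2. It then moves bits from stack 1 to stack 2 until it pops $\bot$ from stack 1, and it pushes that marker back.
- It uses the space above the two markers as a Turing tape. It checks that the bits form a code $\langle G,v\rangle$, where $G\in\mathcal G$ and $v$ is a source with an edge $vv'$ of port $p$. If the check fails, it gets stuck.
- It leaves $\langle G,v'\rangle$ above the marker on stack 1, and removes all that it added to stack 2.
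- It takes one more transition, which is marked exactly if $vv'$ has type $\ne$. It may then idle for any number of steps.

The machine $M_p$ adds stacks 3 and 4 and a marker $\bot_p$. It runs in four parts, during which the stacks not mentioned are idle.

1. Push $\bot_p$ on stack 3, and then push $1$ at least seven times.
2. Push $\bot_p$ on stack 4. Run the core, pushing $1$ on stack 4 at every step.
3. Pop $1$'s from stack 3, and then pop $\bot_p$.
4. Pop $1$ from stack 4 at least seven times, and then pop $\bot_p$.

The two extra stacks serve to keep different runs apart. By construction, the following holds for *arbitrary* initial contents.

> **(M)** A complete run of $M_p$ transforms contents of the form $(s\bot\langle G,v\rangle,s_2,s_3,s_4)$ into $(s\bot\langle G,v'\rangle,s_2,s_3,s_4)$, where $G\in\mathcal G$ and $vv'$ is an edge of port $p$ from the source $v$. It pops all of $\langle G,v\rangle$. It has one marked transition if $vv'$ has type $\ne$, and none otherwise.

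We store the number of steps modulo 8 in the state, and require the length of a complete run to be divisible by 8. The first eight steps are always the same. We implement them by a path of states of which only the last has other transitions. The last eight steps are treated symmetrically.

Now take disjoint copies of $M_1,M_2,M_3$. Merge their initial states into a state $\mathit{src}$ and their final states into a state $\mathit{snk}$. Subdivide each transition into two *arcs*, and mark the first arc of each marked transition. The result is the *control graph*.

Every state has a *phase* modulo 16, which is 0 at $\mathit{src}$ and $\mathit{snk}$ and increases by one along each arc. The phase of an arc is that of its tail. No arc enters $\mathit{src}$ or leaves $\mathit{snk}$, and the six arcs at these states are the *port arcs*. Each port has an unbranched *entry path* and *exit path*, each with 16 unmarked arcs.

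Two distinct arcs are *compatible* if one enters a state that the other leaves, or both leave $\mathit{src}$, or both enter $\mathit{snk}$. We say that they *meet* at that state.

A *colour* is a value of $(S,T,T')$. Let $\alpha_0,\dots,\alpha_3$ be the colours with $S=0$, and $\beta_0,\dots,\beta_3$ those with $S=1$. Let $K$ be the complete bipartite graph between these two sets. All its degrees are even, so it has an Euler tour from $\alpha_0$, of length 16. The *tour of port $p$* is obtained from it by replacing each $\beta_j$ with $\beta_{j+p\bmod 4}$.

A state of $M_p$ with phase $i$ gets the colour reached after $i$ steps of this tour. In particular, $\mathit{src}$ and $\mathit{snk}$ get $\alpha_0$. The *kind* of an arc is the edge of $K$ between the colours of its ends. We record two facts.

> **(K1)** Every entry path and every exit path has arcs of all 16 kinds.
>
> **(K2)** Compatible arcs have different kinds. Hence the only colour common to their kinds is that of the state at which they meet.

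Fact (K2) holds because consecutive edges of a tour differ, and the three tours have different first edges and different last edges.

### 4.4 The Dependencies

We use six boards. They share $S$, and otherwise board $b$ has its own attributes $I_b$, $L_{b,g}$ and $X_{b,gh}$.

- Board 0 is the *main board*. Its labels are the arcs of the control graph. Two distinct arcs are exclusive unless they are compatible.
- Board $c$ is the *colour board*. Its labels are the 16 kinds. Two kinds are exclusive if they are disjoint edges of $K$.
- Boards 1 to 4 are stack boards.

For an arc $\ell$, let $\lambda_c(\ell)$ be its kind. For $1\le b\le4$, define $\lambda_b$ so that the two arcs of a transition spell the code of its operation on stack $b$. The set $F_0$ consists of the six sets of board FDs and the following:

$$
\begin{aligned}
&\text{(F1)}\quad I_0\to\text{all certain attributes},\\
&\text{(F2)}\quad L_{0,\ell}\to L_{b,\lambda_b(\ell)}\quad\text{for all arcs }\ell\text{ and boards }b\ne0,\\
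&\text{(F3)}\quad S\,T\,T'\to I_c,\\
&\text{(F4)}\quad I_1I_2I_3I_4\to I_0.
\end{aligned}
$$

The set $F$ adds to $F_0$ the FDs

$$L_{0,\ell}\to{?V}\quad\text{for unmarked }\ell,\qquad\qquad L_{0,\ell}\;{?V}\to S\quad\text{for marked }\ell.$$

Suppose that the certain attributes of a CIR satisfy $F_0$, and let $H$ be its main board. By (F1), a vertex $t$ of $H$ has a *position* $\pi_b(t)=t[I_b]$ on each other board. By (F2), and because the ends of an edge differ on $S$, the map $\pi_b$ sends an $\ell$-edge to a $\lambda_b(\ell)$-edge.

A sample then satisfies $F$ exactly if $?V$ is constant on the tuples of each vertex of $H$, equal across unmarked edges, and different across marked edges.

### 4.5 From Networks to CIRs

**Lemma 7.** *Given $G\in\mathcal G$ and a set $E$ of its edges, one can construct in polynomial time a relation satisfying $F_0$ whose main board is obtained from the vertices of $G$ by replacing each edge of $E$ with a path. The path has one marked edge if the edge has type $\ne$, and none otherwise.*

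*Proof.* Number the edges of $E$ by $e=1,2,\dots$. Choose a polynomially bounded $h$ such that the core, with idling, handles each edge in exactly $8h-1$ steps.

For the edge $e=vv'$ of port $p$, run $M_p$ from $(\bot\langle G,v\rangle,\varepsilon,\varepsilon,\varepsilon)$, with parts of lengths $8e$, $8h$, $8e$ and $8h$. Join $v$ to $v'$ by a new path labelled with the arcs of this run. Only compatible arcs meet at a vertex, so we obtain a board $H$.

Give each vertex the colour of its state, and use $K$ as the colour board. The run also gives each vertex a position on four free stack boards. In particular, a vertex $v$ of $G$ has colour $\alpha_0$ and positions $(\bot\langle G,v\rangle,\varepsilon,\varepsilon,\varepsilon)$, and we use these values for isolated vertices too. Lemma 5(2) gives one tuple for each vertex of $H$. These tuples satisfy the board FDs and (F1)–(F3).

For (F4), we show that the four positions determine the vertex. Let $w$ and $(w,\iota)$ have *height* $|w|$, and let $(w,a)$ have height $|w|+\frac12$. Along the path of $e$, the heights on stacks 3 and 4 go once around the boundary of the rectangle $[0,8e]\times[0,8h]$. They are at the origin only at the ends of the path. So the inner vertices of a path are distinguished from each other and from the vertices of $G$. The vertices of $G$ are distinguished by stack 1.

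Suppose that inner vertices of the paths of $e\ne e'$ have the same positions. The right side of either rectangle, without its corners, is disjoint from the boundary of the other. So in both runs the core has either not started or already finished. Stack 1 therefore names a common endpoint of $e$ and $e'$. The position on stack 3 or 4 contains a marker $\bot_p$, so $e$ and $e'$ also have the same port. This contradicts the definition of a network. ∎

To reduce the network problems to those for $F$, give each vertex of $G$ its input distribution. Give each of the $m$ new vertices the uniform distribution on the union $\Omega$ of all supports. Every consistent sample of the network extends to exactly one consistent sample of the CIR, and all consistent samples arise this way. The probability is multiplied by $|\Omega|^{-m}$. This gives all three reductions.

### 4.6 From CIRs to Networks

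Now let $H$ be the main board of an *arbitrary* relation that satisfies $F_0$ and has Boolean $S,T,T'$. A subgraph of $H$ is *aligned* if its vertices can be coloured so that the ends of each $\ell$-edge receive the two colours of the kind of $\ell$. This colouring need not be the one stored in $S,T,T'$.

**Lemma 8.** *If a component of $H$ has both a marked edge and a vertex of degree at least three, then $H$ is aligned.*

*Proof.* The labels at that vertex are pairwise compatible. Two of them have phases of equal parity, so they are port arcs. A path to the marked edge now gives a sequence of arcs from a port arc to a marked arc, in which consecutive arcs are compatible.

After its last port arc, this sequence is inside an entry or exit path. That path has no marked arc and can be left only at its far end. So all its arcs occur in $H$. By (K1) and (F2), all 16 kinds occur on the colour board.

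By (F3), the colour board has at most four vertices on each side. Being simple, it must be complete bipartite, with each kind occurring exactly once. The four kinds at a vertex $x$ are pairwise non-exclusive, so they pairwise intersect. As $K$ has no triangle, they are the four edges at a single colour $\varphi(x)$.

For an edge of kind $\alpha\beta$, the map $\varphi$ sends both ends into $\{\alpha,\beta\}$. It sends them to different colours, since otherwise they would be joined by four parallel edges. Thus $\varphi\circ\pi_c$ is the required colouring. ∎

**Lemma 9.** *Every component of an aligned subgraph of $H$ consists of a skeleton with pendant paths attached. The skeleton is a single vertex, a cycle, or a subdivision of a subgraph of some $G\in\mathcal G$. In the last case, the path of an edge has one marked edge if its type is $\ne$, and none otherwise. The network $G$ and the subdivision can be found in polynomial time.*

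*Proof.* Fix a colouring that witnesses alignment. One can be found by trying the two possibilities for one edge of each component and propagating. It identifies the ends of each $\ell$-edge with the tail and head of $\ell$, which orients the edge.

Two edges at a vertex $t$ have compatible labels, and the colour of $t$ belongs to both kinds. By (K2), both edges identify $t$ with the state at which their labels meet. So each non-isolated vertex has a well-defined state. Call it a *junction* if this state is $\mathit{src}$ or $\mathit{snk}$. Any other vertex has at most one incoming and one outgoing edge.

The edges therefore split into directed cycles without junctions and maximal directed paths, which meet only at junctions. Call such a path a *wire* if both its ends are junctions. Every other path contains at most one junction. So a component without wires is a cycle, or a vertex with pendant paths. In any other component the wires form a connected subgraph, and the remaining paths are pendant. We take this subgraph as the skeleton.

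A wire from $t$ to $t'$ spells a path from $\mathit{src}$ to $\mathit{snk}$ in some $M_p$. Apply Lemma 6 to its images on the four stack boards. It shows that this path is a complete run on ordinary stacks. By (M), there are a vertex $\rho$, a network $G\in\mathcal G$, and an edge $vv'$ of port $p$ such that

$$\pi_1(t)=\rho\cdot\bot\langle G,v\rangle,\qquad \pi_1(t')=\rho\cdot\bot\langle G,v'\rangle,\qquad \pi_b(t)=\pi_b(t')\quad(b=2,3,4).$$

By (1), a position has at most one expression $\rho\cdot\bot z$ with $z\in\{0,1\}^*$. Hence the wires at a junction agree on $\rho$, on $G$, and on the vertex of $G$ that the junction represents. By connectivity, all junctions of the skeleton have the same $\rho$, $G$, $\pi_2$, $\pi_3$ and $\pi_4$.

Two such junctions that represent the same vertex of $G$ thus have the same four positions, and by (F4) they coincide. A junction has at most one wire of each port, so different wires represent different edges. Finally, (M) gives the claim about marked edges, and shows that $G$ can be read from the labels of any wire. ∎

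*Proof of Theorem 4.* Section 4.5 gives one direction. For the other, take a CIR and test its certain attributes against $F_0$. If the test fails, there is no consistent sample. Otherwise construct $H$. For each vertex $t$, let $w_t(a)$ be the product, over the tuples of $t$, of the probability of the value $a$.

The components of $H$ are independent. A component with no marked edge takes a single value, and we try all candidates.

A leaf $t$ with neighbour $t'$ can be eliminated. We multiply $w_{t'}(a)$ by $w_t(a)$ if their edge is unmarked, and by $\sum_{a'\ne a}w_t(a')$ if it is marked. For the MPD we take a maximum instead of a sum, and record a maximizer. This handles paths. It also handles cycles, once we try each value of one vertex.

If any component remains, then $H$ is aligned by Lemma 8, and Lemma 9 applies. Eliminate the pendant paths. Each inner vertex of a wire is joined to an end of the wire by unmarked edges, so we multiply its weight function into that of such an end. What remains is a subgraph of some $G\in\mathcal G$ with vertex weights.

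If a weight function is identically zero, there is no consistent sample. Otherwise we normalize the weights, give the unused vertices of $G$ point distributions, and call the oracle for the corresponding network problem. The weights are sums of products that use each input cell at most once, so all numbers have polynomial length. ∎

The same argument gives the following, which we use in Section 6.

> **(W)** For arbitrary nonnegative rational weight functions on the vertices and edges of an aligned subgraph, computing the total weight and a maximum-weight assignment reduces to $\mathrm{Weighted}(\mathcal G)$.

Indeed, dynamic programming removes pendant paths and cycles, and replaces each wire by one table on $\Omega^2$. Unused edges of $G$ get the constant weight 1, and unused vertices are fixed to one value. We do this once with sums and once with maxima.

## 5 Intermediate Complexity and Undecidability

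**Theorem 10.** *The following hold for FD sets over schemas with one uncertain attribute and three Boolean certain attributes.*

1. *If $\mathrm P\ne\mathrm{NP}$, there is a set for which none of the three problems is solvable in polynomial time, and none is NP-hard.*
2. *If $\mathrm{FP}\ne\#\mathrm P$, there is a set for which the probability of consistency is neither in FP nor #P-hard.*
3. *From a Turing machine $Z$ one can compute a set with the following property. If $Z$ does not halt on the empty input, all three problems are solvable in polynomial time. If it halts, possible consistency is NP-complete and the probability of consistency is #P-hard.*

By Part 3, if P ≠ NP, the sets that are tractable for any one of the three problems are not recursively enumerable. For the probability of consistency, FP ≠ #P suffices.

There are also intermediate examples that need no diagonalization. Let $\mathcal G$ consist of the networks $N_n$, each padded with $2^{\lceil\sqrt n\rceil}$ isolated vertices. The number of non-isolated vertices is polylogarithmic, so all three problems for the resulting FD set take quasipolynomial time. A polynomial-time algorithm would decide 3-colourability in time $2^{O(\sqrt n)}$, contradicting the Exponential Time Hypothesis [13].

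*Proof of Theorem 10.* Call a set $A$ of positive integers *easy* if $n\in A$ is decidable in time polynomial in $n$. For easy $A$, let $\mathcal G_A=\{N_n:n\in A\}$, and let $F_A$ be the FD set given by Theorem 4. We use only two properties of $F_A$, which follow from Theorem 4, Example 3 and Section 4.5.

> **(P1)** Each of the three problems for $F_A$ reduces to $\mathrm{Weighted}(\mathcal G_A)$.
>
> **(P2)** A graph with $n\in A$ vertices can be turned in polynomial time into a CIR whose probability of consistency is a known positive multiple of its number of 3-colourings.

**Claim.** *Let $f$ be a computable function on graphs that is not computable in polynomial time. There is an easy set $A$ such that (i) no polynomial-time algorithm computes $f$ on all graphs whose number of vertices is in $A$, and (ii) $f$ does not reduce to $\mathrm{Weighted}(\mathcal G_A)$.*

To prove the claim, enumerate the polynomially clocked oracle machines as $R_0,R_1,\dots$. We define $1=t_0<t_1<\cdots$ in stages, and let $A$ be the union of the intervals $[t_s,t_{s+1})$ with $s$ even. Stage $s$ receives $t_0,\dots,t_s$.

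- If $s=2i$, search for a graph with $n\ge t_s$ vertices on which $R_i$, with the oracle $\mathrm{Weighted}(\emptyset)$, does not compute $f$. One exists, because only finitely many graphs are smaller. Then idle for $n$ steps.
- If $s=2i+1$, let $A'=A\cap[1,t_s)$. Search for a graph on which $R_i$, with the oracle $\mathrm{Weighted}(\mathcal G_{A'})$, does not compute $f$. One exists, because this oracle is computable in polynomial time. Then idle for as many steps as the length of the longest query made on that graph.

Let $t_{s+1}$ be $t_s+1$ plus the number of steps of the stage. Simulating the construction for at most $n$ steps decides whether $n\in A$, so $A$ is easy.

The graph found in an even stage has its number of vertices in $[t_s,t_{s+1})\subseteq A$. This gives (i). In an odd stage, a query about $N_n$ has length at least $n$, so $n<t_{s+1}$. Since $A\cap[1,t_{s+1})=A'$, the machine $R_i$ makes the same error with the oracle for $\mathcal G_A$. This gives (ii) and proves the claim.

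For Part 1, let $f$ be 3-colourability. By (i) and (P2), possible consistency is not in P, and so the other two problems are not solvable in polynomial time either. By (ii) and (P1), none of the three is NP-hard.

For Part 2, use the same argument with $f$ the number of 3-colourings.

For Part 3, let $A$ be the set of all $n$ such that $Z$ halts within $n$ steps. If $Z$ does not halt, then $A$ is empty, and (P1) gives polynomial-time algorithms. Otherwise $A$ contains all large $n$. Adding an isolated vertex triples the number of 3-colourings, so (P2) gives both hardness claims. Possible consistency is always in NP. ∎

## 6 Conditional Dependencies and Tuple-Independent Databases

Constants can enforce alignment directly. We use this to carry the construction over to two settings in which all domains are infinite.

### 6.1 Conditional Functional Dependencies

**Theorem 12.** *All parts of Theorem 10 hold for sets of CFDs over schemas with one uncertain attribute and no Boolean attributes.*

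*Proof.* It suffices to establish (P1) and (P2). Take the schema and the set $F_0$ for $\mathcal G_A$, and let $S,T,T'$ range over the infinite domain. Add a certain attribute $O_\ell$ for each arc $\ell$. A tuple *carries* $\ell$ if $O_\ell=1$. Add the following dependencies.

- The attribute $I_0$ determines all attributes, including $?V$.
- A tuple that carries two compatible arcs has $(S,T,T')$ equal to the colour common to their kinds.
- A tuple that carries two exclusive arcs has both $S=0$ and $S=1$, so there is no such tuple.
- For unmarked $\ell$: $[O_\ell=1]\ L_{0,\ell}\to{?V}$.
- For marked $\ell$ and $a\in\{1,2,3\}$: $[O_\ell=1,\ {?V}=a]\ L_{0,\ell}\to S$.

For (P2), use the relation of Lemma 7, and let each tuple carry the labels of its edges. With uniform distributions on $\{1,2,3\}$, the consistent samples are the same as before.

For (P1), first check the dependencies among the certain attributes, and merge tuples with the same $I_0$-value. Call a tuple *live* if it carries at least two arcs. Live tuples have Boolean values in $S,T,T'$, so they define a main board $H$.

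A *group* is the set of all tuples that carry a given arc $\ell$ and have a given $L_{0,\ell}$-value. Each remaining constraint lies within a group. A group has at most two live tuples, by Lemma 5. A tuple that is not live belongs to at most one group.

If a group has two live tuples, they form an $\ell$-edge of $H$. Both have colours in the kind of $\ell$, and they differ on $S$. So these edges form an aligned subgraph.

Given values for the live tuples of a group, we can sum or maximize over its other tuples in polynomial time. In an unmarked group all values are equal. In a marked group, each of the values $1,2,3$ may be used with only one $S$-value. We process its tuples sorted by $S$, and remember which of these three values were used with earlier $S$-values and which with the current one.

Each group thus becomes a constant factor, a vertex weight or an edge weight. Tuples in no group are unconstrained. Now (W) gives (P1). ∎

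### 6.2 Queries over Deterministic Relations with Keys

Consider a schema with deterministic relations, each having a primary key, and one unary tuple-independent relation $P$. To *evaluate* a fixed Boolean query is to compute its probability, given deterministic relations that satisfy the keys and a rational probability for each fact of $P$.

**Theorem 13.** *Assume $\mathrm{FP}\ne\#\mathrm P$. There are such a schema and a union of conjunctive queries, with constants but without disequalities, whose evaluation is neither in FP nor #P-hard. Moreover, it is undecidable whether evaluation is in FP for a given schema and query of this form.*

*Proof.* Take $F_0$ for $\mathcal G_A$. For each FD $X\to Y$ in $F_0$, introduce a deterministic relation over $X\cup Y$ with key $X$. Let $D$ be the natural join of these relations, which is expressible as a conjunction of atoms. The join satisfies $F_0$, and it is contained in the relation for (F1). Conversely, a relation that satisfies $F_0$ is the join of its projections, and these satisfy the keys.

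For each arc $\ell$, let

$$Q_\ell=\exists\bar x,\bar y\ \ D(\bar x)\wedge D(\bar y)\wedge P(\bar x[I_0])\wedge P(\bar y[I_0]).$$

Here $\bar x$ and $\bar y$ share the variable for $L_{0,\ell}$. In the positions $S,T,T'$ they hold, as constants, the colours of the tail and head of $\ell$, respectively. Let $Q=\bigvee_\ell Q_\ell$.

The tuples of $D$ with Boolean values in $S,T,T'$ define a main board. The pairs matched by the deterministic atoms of $Q$ form an aligned subgraph $H'$. The query is false exactly when the vertices in $P$ form an independent set of $H'$. By (W), evaluation reduces to $\mathrm{Weighted}(\mathcal G_A)$.

Conversely, take a bipartite graph $B$ with $n\in A$ vertices, and number its left vertices first. Encode it as in Example 3 and apply Lemma 7. Then $H'$ is the whole main board. Let $m$ be its number of unmarked edges, and let $d(t)$ be the number of these at a vertex $t$. For $z>0$, give $P(t)$ the probability $z^{d(t)}/(1+z^{d(t)})$. Then

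$$\Pr(\neg Q)\prod_t\bigl(1+z^{d(t)}\bigr)=\sum_{J\text{ independent in }H'}z^{\sum_{t\in J}d(t)}.$$

The right side is a polynomial of degree at most $m$, which we recover from $z=1,\dots,m+1$. Its coefficient of $z^m$ counts the independent sets that contain exactly one end of every unmarked edge.

The unmarked edges form $n$ connected bipartite components, one for each vertex of $B$. So such a set chooses one side of each component. For each edge of $B$, a marked edge joins side 0 of the left vertex's component to side 1 of the right vertex's component. It forbids choosing both of these sides. Hence the coefficient is the number of independent sets of $B$.

Now apply the claim of Section 5, with $f$ counting the independent sets of bipartite graphs and equal to 0 on other graphs. This gives the first assertion. For the second, take $A$ as in Part 3 of Theorem 10. Evaluation is then in FP if $Z$ does not halt, and #P-hard if it does. ∎

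## 7 Conclusions

With three Boolean attributes, FDs can confine the interactions among uncertain cells to any polynomial-time decidable family of networks. Under the assumptions P ≠ NP and FP ≠ #P, this rules out both a dichotomy and a decidable tractability test for the consistency problems of CIRs. The same obstacle applies to conditional FDs, and to probabilistic query evaluation with keys on deterministic relations.

Any classification of general FD sets over CIRs must therefore use the assumption that domains are infinite, or limit the finite ones. We do not know whether one or two Boolean attributes already destroy the dichotomy. It would also be useful to find conditions on the dependencies among certain attributes that prevent the simulation of stacks and restore a classification.
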